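# Conditioning and Superlinear Solvability of Nonsmooth Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a finite-dimensional problem can be solved when its data are known only through their values. For continuous globally subanalytic data, we prove that every problem stated by a first-order formula has a deterministic algorithm which, whenever solutions exist, approximates one of them within $\epsilon$ from $O(\log\log(1/\epsilon))$ values. No convexity, constraint qualification, or uniqueness is required. This covers subdifferential inclusions, multilevel programs, equilibria, and the best asymptotic conditioning and upper-Lipschitz constants. For the minimization of a continuous subanalytic function of a $C^\infty$ mapping, we show that a conditioning function allows a randomized algorithm to reach this rate in objective value if and only if it is not flat at zero. A flat one does not even ensure linear convergence. All rates are asymptotic, with constants depending on the data.

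**Key Words.** Conditioning, upper-Lipschitz property, subanalytic sets, superlinear convergence, oracle complexity.

## 1. Introduction

Iterative methods for the problem

$$\min f(x),\qquad x\in R^n,$$

or for the inclusion

$$0\in T(x),$$

usually owe their speed to an inequality that turns a small residual into a small distance to the solution set. Rockafellar (Ref. 1) proved that the proximal algorithm, with parameters tending to infinity, is superlinear when $T$ is maximal monotone and $T^{-1}$ is Lipschitz at $0$. Cornejo, Jourani, and Zălinescu (Ref. 2) compared two general inequalities of this kind. The first is $\psi$-conditioning,

$$f(x)\ge \min f+\psi(d(x,S)),\qquad S=\arg\min f. \tag{1}$$

The second is the upper $\varphi$-Lipschitz property of $T^{-1}$,

$$\varphi(d(x,T^{-1}(0)))\le\|x^*\|,\qquad x^*\in T(x). \tag{2}$$

For $T=\partial f$, they showed that (2) implies a local form of (1), with $S$ replaced by the critical set, and that the two properties are equivalent for convex $f$.

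A proximal step, however, is itself a nonsmooth problem, and methods that work with evaluations of the data have needed further hypotheses. The method of Mifflin and Sagastizábal (Ref. 3) is superlinear in its serious steps. Newton's method is superlinear for tame Lipschitz equations under a nonsingularity condition (Ref. 4). Charisopoulos and Davis (Ref. 5) obtained $O(\log\log(1/\epsilon))$ subgradient calls for sharp, uniformly semismooth functions with known optimal value. Under quadratic conditioning and a smooth substructure, Davis and Jiang (Ref. 6) obtained a nearly linear rate. Gebken and Ulbrich (Ref. 7) reached superlinear rates with models built from higher derivatives. In all these works, the objective or the residual can be evaluated. This is no longer so for a multilevel program, or for the problem of finding the best constants in (1) and (2).

In this paper, we ask which problems can be solved superlinearly from the values of their data, and how much conditioning this takes. For continuous globally subanalytic data, the answer is every problem that can be written with inequalities, logical connectives, and quantifiers over real variables (Theorem 4.1). The solution need not even depend continuously on the data. For minimization with $C^\infty$ composite data, where conditioning is no longer automatic, we obtain an alternative (Theorem 5.1). If $\psi$ is not flat at $0$, a randomized algorithm makes the objective values converge doubly exponentially. If $\psi$ is flat, no algorithm can guarantee any prescribed rate faster than all powers of $1/k$.

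These are results on asymptotic complexity. The constants may be enormous, there is no stopping test, and we make no claim of practical efficiency.

## 2. Background

We write $\|\cdot\|$ for the box norm, $B$ for its closed unit ball, and $d(x,A)$ for the associated distance, with $d(x,\emptyset)=\infty$. The Euclidean norm is $|\cdot|$, and vol denotes Lebesgue measure.

An *algorithm* asks for values of the data at adaptively chosen points and gives an output after each answer. Arithmetic is exact, and only these calls are counted. Errors $e_k$, measured after $k$ calls, tend to $0$ *doubly exponentially* if

$$e_k\le\exp(-e^{ck})$$

for some $c>0$ and all large $k$. Accuracy $\epsilon$ is then reached after $O(\log\log(1/\epsilon))$ calls.

To *interleave* countably many processes is to give the $j$th one the calls numbered $2^{j-1}(2i-1)$, $i\ge1$. Each process receives a positive proportion of the calls, so a doubly exponential rate is preserved. This device goes back to Levin (Ref. 8).

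*Definable* means globally subanalytic. Semialgebraic sets, bounded subanalytic sets, and restrictions of analytic functions to compact cubes are definable. So is any set described from definable sets by a first-order formula. We use the following facts (Refs. 9–10).

- **(D1)** A definable subset of $R$ is a finite union of points and intervals. A definable function of one variable is piecewise continuous and monotone. In a definable family, the number of pieces is bounded.
- **(D2)** A definable multivalued mapping with nonempty values has a definable selection.
- **(D3)** The domain of a definable mapping splits into finitely many locally closed definable cells on which it is continuous. On an open set, the mapping is $C^2$ outside a closed definable subset of lower dimension. Definable images do not raise dimension, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for $A\neq\emptyset$. A definable subset of $R^n$ is null if and only if it has dimension less than $n$, in which case it is nowhere dense.
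- **(D4)** If $z:\,]0,t_0[\to R^N$ is definable and bounded, then $s\mapsto z(s^q)$ extends analytically to $0$ for some integer $q\ge1$. A positive definable function is asymptotic at $0^+$ to $ct^p$, with $c>0$ and $p$ rational. In particular, if $\mu$ is definable, positive, and nondecreasing on $]0,1/2]$, then $\mu(t)>t^\kappa$ on that interval for all large $\kappa$.

The first lemma is a form of the Łojasiewicz inequality. It says that definable equations are always conditioned by a power.

**Lemma 2.1.** Let $u:R^m\to R^{m'}$ be continuous and definable. For all large integers $\kappa$:

(i) if $0<s\le1/2$, $\|w\|\le1/s$, and $\|u(w)\|\le s^\kappa$, then $d(w,u^{-1}(0))<s$;

(ii) if $r\ge2$ and $w,w'\in rB$, then $\|u(w)-u(w')\|\le r^\kappa\|w-w'\|^{1/\kappa}$.

**Proof.** Consider the two functions of $s$

$$\inf\{\|u(w)\| : \|w\|\le1/s,\ d(w,u^{-1}(0))\ge s\},$$

$$\inf\{\|w-w'\| : \|w\|,\|w'\|\le 1/s,\ \|u(w)-u(w')\|\ge s\},$$

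truncated at $1$. They are definable, nondecreasing, and positive by compactness. Applying (D4) to the first gives (i). Applying it to the second gives an integer $j$ such that $\|u(w)-u(w')\|\le\|w-w'\|^{1/j}$ whenever $w,w'\in rB$ and $\|w-w'\|\le r^{-j}$. For the remaining pairs, (ii) follows from the polynomial growth of $u$, which is also a consequence of (D4). □

**Lemma 2.2.** Let $A$, $u$, $U$ range over definable families, with all sets and domains contained in a fixed compact cube of $R^N$. The following estimates are uniform:

(i) $\operatorname{vol}(A+rB)\le\operatorname{vol}A+O(r)$ for bounded $r$;

(ii) if $u$ is $C^1$ on an open set and $|u|\le a$, then $\operatorname{vol}\{|\partial_iu|>a/\rho\}=O(\rho)$;

(iii) if $U$ maps the cube into $R^N$ and is uniformly Hölder with exponent $1/\nu$, then $\operatorname{vol}U(A)=O((\operatorname{vol}A)^{1/(N\nu)})$.

**Proof.** Adding the segment $[-r,r]e_i$ increases the length of each section parallel to $e_i$ by at most $2r$ times its number of components. Doing this for each $i$ and using (D1), we get (i).

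By (D1), the integral of $|\partial_iu|$ on each such section is $O(a)$. This gives (ii).

For (iii), put $r=(\operatorname{vol}A)^{1/N}$. Then $A\subset\operatorname{bd}A+rB$, so $U(A)\subset U(\operatorname{bd}A)+O(r^{1/\nu})B$. The set $U(\operatorname{bd}A)$ is null by (D3), and (i) applies. □

## 3. Diagonal Processes for Minimax Values: Error Estimates

Let $G_t(y)$ be a definable function of $(t,y)\in\,]0,1/2]\times[-1,1]^n$, and let each of $Q_1,\dots,Q_n$ stand for $\min$ or $\max$ over $[-1,1]$. We want to follow

$$v(t)=Q_1\cdots Q_n\,G_t(y_1,\dots,y_n)$$

as $t\to0$, where $Q_i$ acts on $y_i$. We assume that, for an integer $\nu\ge1$ and a constant $C$,

$$|G_t(y)-G_t(y')|\le C\,\omega(\|y-y'\|),\qquad \omega(r)=t^{-\nu}r^{1/\nu}. \tag{3}$$

In this section, $t$ is small, and implied constants do not depend on $t$.

Let $\Pi$ be the projection onto $[-1,1]^n$. Extend $G_t$ to $R^n$ by

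$$g_t(y)=G_t(\Pi y)+\sum_i\pm\, d(y_i,[-1,1]),$$

with sign $+$ if $Q_i=\min$ and $-$ if $Q_i=\max$. For $y\in R^k$, put $V_k(y)=Q_{k+1}\cdots Q_n\,g_t(y,\cdot)$. Thus $V_n=g_t$ and $V_0=v(t)$. Each $V_k$ satisfies (3) on $[-4,4]^k$, with another constant. Define

$$h_0=t^\nu,\qquad h_{k+1}=h_k^{4\nu},\qquad\text{so that}\quad \omega(h_{k+1})\le h_k^3. \tag{4}$$

We replace the minimax problem by a square system of equations. It asks that $g_t$ take nearly equal values at $2^n$ points arranged in a binary tree.

**Definition 3.1.** Let $N=2^n-1$, and index the coordinates of $z\in R^N$ by the binary words of length less than $n$. For a word $\sigma$ of length $n$, the *leaf* $Y_\sigma(z)\in R^n$ has $k$th coordinate

$$z_{\sigma_1\dots\sigma_{k-1}}+\sigma_kh_k.$$

Define $H_t:R^N\to R^N$ by setting, for each word $\sigma$ of length $k-1$,

$$H_t(z)_\sigma=h_k^{-2}\,[\,g_t(Y_{\sigma10\dots0}(z))-g_t(Y_{\sigma00\dots0}(z))\,].$$

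**Lemma 3.1.** For all $b\in[0,1]^N$ outside a set of measure $O(t)$, the equation $H_t(z)=b$ has a solution $z\in[-2,2]^N$ such that

$$|g_t(Y_\sigma(z))-v(t)|\le t^2\quad\text{for every leaf.} \tag{5}$$

**Proof.** For $y\in[-3,3]^k$, the construction of Definition 3.1, applied to $g_t(y,\cdot)$ with steps $h_{k+1},\dots,h_n$, gives a system $\Sigma_k(y)$. Call a solution *good* if its unknowns lie in $[-2,2]$ and its leaf values are within $C_kh_k^3$ of $V_k(y)$.

We show by descending induction that, for suitable constants $C_k$, the right-hand sides in the unit cube having no good solution form a set of measure $O(h_{k+1})$, uniformly in $y$. For $k=n$, there is one leaf and no equation, so there is nothing to prove. The case $k=0$ gives the lemma.

Assume the claim for $k+1$. Fix $y\in[-3,3]^k$, and put

$$h=h_{k+1},\qquad V(\zeta)=V_{k+1}(y,\zeta),\qquad \Delta(\zeta)=V(\zeta+h)-V(\zeta).$$

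Let $\beta\in[0,1]$. The function $V(\zeta)-h\beta\zeta$ attains its minimum over $R$ (its maximum, if $Q_{k+1}=\max$) at a point $\zeta_0\in[-1,1]$, and $|V(\zeta_0)-V_k(y)|\le2h$. By extremality, $h^2\beta$ lies between $\Delta(\zeta_0-h)$ and $\Delta(\zeta_0)$. The intermediate value theorem and (4) give, for a suitable $C'$,

$$[0,h^2]\subset\Delta(J),\qquad J=\{\zeta\in[-2,2] : |V(\zeta)-V_k(y)|\le C'h_k^3\}. \tag{6}$$

Write a right-hand side of $\Sigma_k(y)$ as $(\beta,b^0,b^1)$, where $b^0,b^1$ belong to the two subtrees. Let $Z$ be the set of $\zeta\in[-2,2]$ such that $\Sigma_{k+1}(y,\zeta)$ has no good solution for $b^0$, or $\Sigma_{k+1}(y,\zeta+h)$ has none for $b^1$.

By the Fubini theorem, the mean of $\operatorname{vol}Z$ over $(b^0,b^1)$ is $O(h_{k+2})$. Since $Z$ has boundedly many components, $\operatorname{vol}\Delta(Z)=O(\omega(\operatorname{vol}Z))$. By the concavity of $\omega$ and (4), the mean of $\operatorname{vol}\Delta(Z)$ is $O(h^3)$.

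For $\zeta\in J\setminus Z$, select good solutions of the two subsystems, definably in all the parameters. Let $\Delta'(\zeta)$ be the value of $g_t$ at the leaf $0\dots0$ of the second subsystem, minus its value at that leaf of the first. Then

$$|\Delta'-\Delta|\le2C_{k+1}h^3.$$

By (D1), $J\setminus Z$ splits into boundedly many points and intervals $I$ on which $\Delta'$ is continuous. Each $\Delta'(I)$ is connected, so $\Delta(I)\setminus\Delta'(I)$ has measure $O(h^3)$. With (6), this yields

$$\operatorname{vol}\big([0,h^2]\setminus\Delta'(J\setminus Z)\big)\le\operatorname{vol}\Delta(Z)+O(h^3).$$

Divide by $h^2$ and average over $(b^0,b^1)$. Outside a set of right-hand sides of measure $O(h)$, there is $\zeta\in J\setminus Z$ with $\Delta'(\zeta)=h^2\beta$. This $\zeta$ and the two selected solutions solve $\Sigma_k(y)$. By (4) and the definition of $J$, all leaf values are within $O(h_k^3)$ of $V_k(y)$. This completes the induction. □

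The next lemma is a quantitative Sard theorem in the manner of Yomdin and Comte (Ref. 11). It will be important in Section 5 that its exponent does not depend on $G$.

**Lemma 3.2.** There is an integer $M=M(n,\nu)$ with the following property. For all $b$ outside a set of measure $O(t)$, and every solution $z\in[-2,2]^N$ of $H_t(z)=b$, the mapping $H_t$ is $C^2$ on $z+t^MB$ and

$$\|D^2H_t\|\le t^{-M}\ \text{ on } z+t^MB,\qquad \|DH_t(z)^{-1}\|\le t^{-M}. \tag{7}$$

**Proof.** Define the integer $\ell$ by $t^\ell=t^\nu h_n^2$, and put

$$U=t^\ell H_t,\qquad \rho=t^{(\ell N+1)N\nu}.$$

On $[-3,3]^N$, the mapping $U$ is bounded and Hölder with exponent $1/\nu$, uniformly in $t$. We work in this cube.

Let $Z$ consist of the points near which $U$ is not $C^2$, together with those where some first derivative exceeds $\rho^{-1}$, or some second derivative exceeds $\rho^{-2}$, in absolute value. Apply Lemma 2.2(ii) to the components of $U$, and then to their first derivatives on the open sets where $U$ is $C^2$ and these are less than $2/\rho$ in absolute value. We obtain $\operatorname{vol}Z=O(\rho)$.

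Let $Z'$ be the part of $Z+\rho B$ in the cube. By Lemma 2.2(i) and (iii), $\operatorname{vol}U(Z')=O(t^{\ell N+1})$. Let $Z''$ be the set of points outside $Z$ where $|\det DU|\le\rho$. By the area formula, $\operatorname{vol}U(Z'')=O(\rho)$. Hence $H_t(Z'\cup Z'')$ has measure $O(t)$.

If $z\in[-2,2]^N\setminus(Z'\cup Z'')$, then $\|D^2H_t\|=O(t^{-\ell}\rho^{-2})$ on $z+\rho B$. Also, $\|DH_t(z)^{-1}\|=O(\rho^{-N})$ by Cramer's rule. We may take $M=\ell+1+(N+2)(\ell N+1)N\nu$. □

We now follow the solutions by extrapolation in a fractional power of $t$, as in the power series method of Morgan, Sommese, and Wampler (Ref. 12). The process receives the values of an arbitrary function $\tilde G$, from which $\tilde g_t$ and $\tilde H_t$ are formed as above.

**Definition 3.2.** Given integers $\nu,q\ge1$, put

$$D=9Mq,\qquad s_k=2^{-\lceil(3/2)^{k/D}\rceil},\qquad t_k=s_k^q.$$

A *run* is specified by $\nu$, $q$, an integer $k_0\ge D$ such that $s_{k+1}\le s_k/2$ for $k\ge k_0-D$, and rational vectors $b,z^{k_0-D},\dots,z^{k_0-1}$. For $k\ge k_0$, with $t=t_k$, it performs three steps.

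(a) Let $\hat z$ be the value at $s_k$ of the polynomial of degree less than $D$ that equals $z^j$ at $s_j$ for $k-D\le j<k$.

(b) Let $L$ be the forward-difference Jacobian of $\tilde H_t$ at $\hat z$, with step $t^{6M}$. Put
$$z^k=\hat z-L^{-1}(\tilde H_t(\hat z)-b),$$
or $z^k=\hat z$ if $L$ is singular. A rounding error of at most $t^{10M}$ is allowed.

(c) Output $w_k=\tilde g_t(Y_{0\dots0}(\hat z))$.

There are countably many runs. Each iteration uses at most $4^n$ values of $\tilde G$, and $t_k\to0$ doubly exponentially.

**Proposition 3.1.** Suppose that, for all small $t$, one has $|\tilde G_t-G_t|\le t^{12M}$ on

$$\Omega_t=\{\Pi y : y\in[-4,4]^n,\ |g_t(y)-v(t)|\le2t^2\}.$$

Then some run satisfies $|w_k-v(t_k)|\le t_k$ for all $k\ge k_0$.

**Proof.** Let $E_t$ be the set of $b\in[0,1]^N$ for which no solution in $[-2,2]^N$ satisfies both (5) and (7). This is a definable family, and $\operatorname{vol}E_t\to0$ by Lemmas 3.1 and 3.2.

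The set of $b$ lying in $E_t$ for all small $t$ is definable. It is null by the Fatou lemma, hence nowhere dense. Choose a rational $b\in[0,1]^N$ outside it. By (D1), $b\notin E_t$ for all small $t$. By (D2) and (D4), there are solutions $z(t)$ satisfying (5) and (7), and an integer $q$, such that $z(s^q)$ is analytic at $s=0$.

Take $k_0$ large, and choose the initial vectors so that

$$\|z^j-z(t_j)\|\le t_j^{9M}=s_j^D. \tag{8}$$

Suppose that (8) holds for $k-D\le j<k$, and write $t=t_k$. The constants below are independent of $k$ and $k_0$.

Since $s_{j+1}\le s_j/2$, the Lagrange coefficients in (a) are at most $2^D$ in absolute value. The interpolation error for the analytic function $z(s^q)$ is $O(s_{k-D}^D)$. As $s_{k-D}\le(2s_k)^{2/3}$, the vector $e=\hat z-z(t)$ satisfies

$$\|e\|=O(s_{k-D}^D)=O(t^{6M}).$$

Every leaf used in (b) and (c) is therefore within $O(t^{6M})$ of a leaf of $z(t)$. Since $M\ge\nu^2$, relations (3) and (5) show that its projection lies in $\Omega_t$ and that

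$$|w_k-v(t)|\le2t^2+t^{12M}\le t.$$

Since $M>\ell$, we also have $\|\tilde H_t-H_t\|\le t^{11M}$ at the points used. By (7),

$$L-DH_t(z(t))=O(t^{5M}),\qquad \|L^{-1}\|\le2t^{-M},$$

$$\tilde H_t(\hat z)-b=DH_t(z(t))e+O(t^{11M})=Le+O(t^{11M}).$$

Thus $z^k-z(t)=O(t^{10M})$, which gives (8) for $j=k$ if $k_0$ is large enough. □

## 4. Conditioning and Superlinear Solvability: Subanalytic Case

Fix $m$ and $m'$. By *data*, we mean a continuous definable mapping $F:R^m\to R^{m'}$. A continuous subanalytic mapping on a cube is included by composing it with the projection onto the cube. Real coefficients may be given as constant components of $F$.

**Definition 4.1.** A *formula* $\Theta(x)$, with $x\in R^n$, is built from inequalities $P\ge0$, where $P$ is an integer polynomial, and relations $w'=F(w)$, where $w,w'$ are tuples of variables. One may use "and", "or", "not", and the quantifiers $\exists,\forall$ over $R$. The *solution set* $S_\Theta(F)$ consists of the points $x$ at which $\Theta$ holds.

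**Example 4.1.** Suppose that the epigraph of $f$ is given by a formula. Then so are the graphs of its Fréchet, Mordukhovich, and Clarke subdifferentials, since their definitions use only limits and convex hulls in finite dimensions. The same holds for normal cones and coderivatives, and hence for the inclusions $0\in T(x)$ built from these objects.

**Example 4.2.** Suppose that the objectives and constraints are components of $F$. Then formulas describe the generalized Nash equilibria of a game, and the solutions of an optimistic or pessimistic program with any fixed number of levels.

Our main result is the following.

**Theorem 4.1.** For every formula $\Theta$, there is a deterministic algorithm which uses only values of $F$ and has the following properties for all continuous definable $F$:

(i) from some step on, it reports correctly whether $S_\Theta(F)$ is empty;

(ii) if $S_\Theta(F)\ne\emptyset$, its outputs converge doubly exponentially to a point of $S_\Theta(F)$.

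To prove it, we reduce an arbitrary formula to the minimax values of Section 3.

An *expression* is built from integer polynomials in $1/t$ and the variables, and from components of $F$ evaluated at such polynomials. The permitted operations are sum, change of sign, maximum of two terms, and multiplication by $1/t$. A *minimax expression* is an expression preceded by minima and maxima over $[-1,1]$ in some of its variables.

Minimax expressions are stable under the same operations: rename the bound variables and move the minima and maxima to the front. They are also stable under replacing $t$ by a positive integer power of $t$, or free variables by polynomials as above.

**Definition 4.2.** Let $u$ assign a continuous definable function $u_F:R^n\to R$ to all data $F$. We call $u$ *accessible* if there are minimax expressions $v_\kappa$, $\kappa\ge2$, chosen independently of $F$, such that for each $F$ and all $\kappa\ge\kappa_0(F)$,

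$$|v_\kappa(t,x)-u_F(x)|\le t\qquad\text{whenever } 0<t\le1/2,\ \|x\|\le1/t. \tag{9}$$

A set $A$ depending on $F$ is *representable* if $A=\{x : \exists z,\ u_F(x,z)=0\}$ for all $F$, with $u$ accessible.

We omit the subscript $F$. Accessible functions are stable under change of sign, maximum, and sum (for the sum, replace $t$ by $t^2$). Using $\min(|u|,|u'|)$ and $\max(|u|,|u'|)$, we see that representable sets are stable under finite unions and intersections. They are also stable under products with $R$, permutations of coordinates, and projections.

The next proof is a penalization justified by the Łojasiewicz inequality; compare Dedieu (Ref. 13).

**Lemma 4.1.** If $A$ is representable, then $\delta_A=\min\{1,d(\cdot,A)\}$ is accessible. Consequently, $\operatorname{cl}A$ and its complement are representable.

**Proof.** Let $u$ represent $A$, with expressions $v_\kappa$, and fix $F$. Let $r(t)$ be the infimum of the numbers $r\ge1$ with the following property: whenever $\|x\|\le1/t$ and $d(x,A)\le1-t/2$, there is a zero $(x',z)$ of $u$ with

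$$\|x-x'\|\le d(x,A)+t/2,\qquad\|z\|\le r.$$

Bounded subsets of $A$ have finite $(t/4)$-nets in $A$, so $r(t)$ is finite. It is definable and nonincreasing. By (D4), $r(t)<t^{-\kappa}$ on $]0,1/2]$ for all large $\kappa$.

For such $\kappa$, put $s=t^\kappa\le t/2$ and

$$w(t,x)=\min\Big\{1,\ \min_{\|y\|\le1,\ \|z\|\le1}\big[\,\|y\|+s^{-\kappa}|u(x+y,z/s)|\,\big]\Big\}.$$

Let $\|x\|\le1/t$. The bound on $r(t)$ gives $w\le\delta_A(x)+t/2$.

Conversely, the argument of $u$ has norm at most $1/s$. If the bracket is less than $1$, then $|u|<s^\kappa$ there. For large $\kappa$, Lemma 2.1(i) gives $d(x+y,A)<s$, whence $d(x,A)\le\|y\|+t/2$. Therefore $|w-\delta_A(x)|\le t/2$.

Replacing $u$ by $v_\kappa(s^{\kappa+1},\cdot)$ changes $w$ by at most $s$. The result is a minimax expression, independent of $F$, that satisfies (9) for $\delta_A$.

Finally, $\operatorname{cl}A$ is the zero set of $\delta_A$. Its complement is the set of $x$ for which there are $a,a'$ with $a=\delta_A(x)$ and $aa'=1$. □

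It remains to treat arbitrary complements. We argue by induction on dimension, an idea familiar from the complement theorems of Gabrielov (Ref. 14) and Wilkie (Ref. 15).

**Lemma 4.2.** The solution set of every formula is representable.

**Proof.** The basic relations are zero sets of the expressions $\max(-P,0)$ and $\|w'-F(w)\|$. So it suffices to show that the complement of a representable set $A\subset R^n$ is representable.

Let $u$ represent $A$. By Lemma 4.1, the following sets are representable:

$$W=\{(x,s) : s>0,\ \exists z,\ u(x,z)=0,\ s\|z\|\le1\},$$

$$W'=\{(x,s) : s>0,\ x\in\operatorname{cl}A,\ (x,s)\notin\operatorname{cl}W\},$$

$$E=\{x : (x,0)\in\operatorname{cl}W'\}.$$

By compactness, $W$ is closed relative to $\{s>0\}$. Thus, if $x\in\operatorname{cl}A\setminus A$, then $(x,s)\in W'$ for all $s>0$, and so $x\in E$. With $A_1=A\cap E$, it follows that

$$R^n\setminus A=(R^n\setminus\operatorname{cl}A)\ \cup\ \big(E\cap(R^n\setminus A_1)\big). \tag{10}$$

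We claim that $\dim E<\dim A$ whenever $A\neq\emptyset$. Choose a definable $z(\cdot)$ on $A$ with $u(x,z(x))=0$, and split $A$ into cells $\Gamma_i$ on which it is continuous.

Let $x\in\operatorname{cl}A$ belong to none of the sets $\operatorname{cl}\Gamma_i\setminus\Gamma_i$. Then $x$ lies in one cell and outside the closures of the others. That cell is locally closed, so it coincides with $\operatorname{cl}A$ near $x$, and $z(\cdot)$ is bounded there. Hence all pairs $(x',s)$ near $(x,0)$, with $x'\in\operatorname{cl}A$ and $s>0$, belong to $W$. This means that $x\notin E$. Therefore $E\subset\bigcup_i(\operatorname{cl}\Gamma_i\setminus\Gamma_i)$, and the claim follows from (D3).

Repeat the construction with $A_1$, obtaining $A_2$, and so on. For every $F$, the set $A_{n+1}$ is empty. Applying (10) $n+1$ times gives a representation of $R^n\setminus A$ that is independent of $F$. □

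**Proof of Theorem 4.1.**

*Step 1. Reduction to one number.* In a nonempty definable subset of $R$, consider the leftmost component. Select its midpoint if it is bounded, its point at distance $1$ from the endpoint if it is a half-line, and $0$ if it is $R$. Applied one coordinate after another, this rule selects a point $\bar x\in S_\Theta(F)$ by a formula independent of $F$. Put $\bar x=0$ when the set is empty.

Encode each coordinate as $1/2+\bar x_i/(2+2|\bar x_i|)$; the decoding is locally Lipschitz. Encode emptiness or nonemptiness as $1/3$ or $2/3$. By interleaving, it suffices to treat a formula whose solution set is always a singleton $A=\{\alpha\}\subset\,]0,1[$.

Then $\alpha=\delta_A(0)$. Lemmas 4.1 and 4.2 provide minimax expressions $v_\kappa(t)$ with

$$|v_\kappa(t)-\alpha|\le t,\qquad 0<t\le1/2,\quad \kappa\ge\kappa_0(F). \tag{11}$$

*Step 2. A slow process.* At stage $\kappa=2,3,\dots$, evaluate $v_\kappa(1/\kappa)$ with all bound variables restricted to a finite grid, and call the result $\alpha_\kappa$. Choose the grid so that the error is at most $1/\kappa$ for every $F$ satisfying the inequality of Lemma 2.1(ii) with this $\kappa$. Such a grid can be read off from the expression, which is Lipschitz in the values of $F$ and evaluates $F$ at known polynomials.

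For the actual data, that inequality holds for all large $\kappa$. Hence

$$|\alpha_\kappa-\alpha|\le2/\kappa\qquad\text{for all large }\kappa. \tag{12}$$

*Step 3. Fast processes.* List all runs associated with all the $v_\kappa$. Call a run *correct* if $|w_k-\alpha|\le2t_k$ for all its outputs. By Lemma 2.1(ii), the expression underlying each $v_\kappa$ satisfies (3) for some $\nu$. Proposition 3.1, with $\tilde G=G$, and (11) show that a correct run exists.

*Step 4. Selection.* Interleave the slow process and the runs, charging each iteration at least one call. Let $\alpha_\kappa$ be the latest slow output. Accept a run if it has produced an output and all its outputs so far satisfy

$$|w_k-\alpha_\kappa|\le2t_k+2/\kappa.$$

The algorithm returns the latest output of the first accepted run in the list, or $1/2$ if there is none. Acceptance is reconsidered after every call.

By (12), a correct run is accepted from some time on. An incorrect run has one output with $|w_k-\alpha|>2t_k$. Since $\alpha_\kappa\to\alpha$, it is rejected from some time on. Only finitely many runs precede the first correct one, so the algorithm eventually follows that run forever.

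This run uses a bounded number of calls per iteration and receives a positive proportion of all calls. The error therefore tends to $0$ doubly exponentially. □

The theorem applies to the best functions in (1) and (2), namely

$$\psi_f(t)=\inf\{f(x)-\min f : d(x,S)=t\},$$

$$\varphi_T(t)=\inf\{\|x^*\| : x^*\in T(x),\ d(x,T^{-1}(0))=t\}.$$

**Corollary 4.1.** Let $f$ and $T$ be given by formulas in continuous definable data, and let $\chi$ be $\psi_f$ or $\varphi_T$. There is a deterministic algorithm with the following property. Whenever $\chi$ is finite and positive near $0^+$, so that $\chi(t)\sim ct^p$ by (D4), it returns $p$ exactly from some step on and approximates $c$ doubly exponentially.

**Proof.** For each rational $p$, the set $\{c>0 : \chi(t)/t^p\to c\}$ is given by a formula. Exactly one of these sets is nonempty. Interleave the corresponding algorithms, and follow the first one that currently reports a nonempty set. □

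The speed does not depend on exact real arithmetic.

**Corollary 4.2.** Let $F$ be continuous and definable. Suppose that, for rational $w$, the value $F(w)$ can be computed within $2^{-j}$ in time polynomial in $j$ and the length of $w$. Then every nonempty $S_\Theta(F)$ contains a point that can be computed within $2^{-j}$ in time polynomial in $j$.

**Proof.** It suffices to treat the number $\alpha$ of Step 1. Fix $\kappa\ge\kappa_0(F)$. Form $\tilde G$ from dyadic approximations of $F$, accurate to a fixed power of $t$ so large that $|\tilde G_t-G_t|\le t^{12M}$. Use the run given by Proposition 3.1, rounding the coordinates of $z^k$ to multiples of $t_k^{10M}$.

This run has a finite description. Iteration $k$ performs boundedly many operations on rationals of length $O(\log(1/t_k))$. Since $\log(1/t_k)$ grows geometrically, accuracy $2^{-j}$ needs $O(\log j)$ iterations on numbers of length $O(j)$. □

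**Remark 4.1.** The continuity of $F$ cannot be dropped. Let $F$ be the indicator of $[\alpha,\infty[$, with values $0$ and $1$. A deterministic algorithm has at most $2^k$ possible outputs $x_k$ after $k$ calls. By the Borel–Cantelli lemma, for almost every $\alpha$ one has $|x_k-\alpha|>4^{-k}$ for all large $k$.

**Remark 4.2.** There can be no general stopping test. The least minimizer of $F=0$ on $[0,1]$ is $0$. A small piecewise linear change of $F$, away from any finite set of queries, moves it beyond $1/2$.

**Remark 4.3.** Gao, Avigad, and Clarke (Ref. 16) used minima and maxima to decide bounded sentences up to a perturbation of their inequalities. Lemmas 4.1 and 4.2 treat the unperturbed formula. For suitable families of smooth functions closed under differentiation, definable points are known to be coordinates of nonsingular solutions of systems of equations (Jones and Wilkie, Ref. 17). Section 3 provides a substitute for this when the data are merely continuous and their smooth pieces are not available.

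## 5. Conditioning and Superlinear Solvability: Smooth Composite Case

We call $f:R^n\to R$ *composite* if $f=\Phi\circ c$, where $c:R^n\to R^m$ is $C^\infty$ and $\Phi$ is continuous and definable on every compact cube. Examples are smooth functions, their finite maxima and minima, and eigenvalues of smooth symmetric matrix functions. The algorithm receives values of $f$ only; it knows neither $\Phi$ nor $c$.

We say that $f$ is *$\psi$-conditioned near $S$* if $S=\arg\min f\ne\emptyset$ and (1) holds on $S+\rho B$ for some $\rho>0$. The function $\psi$ is *flat* if $\psi(r)=o(r^p)$ as $r\to0$, for every $p$. Randomized algorithms are assumed to depend measurably on their seed and on the answers received.

**Theorem 5.1.** Let $\psi:R_+\to R_+$ be nondecreasing, with $\psi(0)=0$. The following statements are equivalent:

(i) $\psi$ is not flat;

(ii) in every dimension, there is a randomized algorithm using values of $f$ such that, for every composite $f$ that is $\psi$-conditioned near $S$, almost surely $f(x_k)-\min f\to0$ doubly exponentially;

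(iii) there are positive numbers $\epsilon_k$, with $k^p\epsilon_k\to0$ for every $p$, and a randomized algorithm receiving all derivatives at each call, with the following property: for every $f\in C^\infty(R)$ that is $\psi$-conditioned near a unique minimizer, almost surely $f(x_k)-\min f\le\epsilon_k$ for all large $k$.

Moreover, the algorithm in (ii) can be chosen independently of $\psi$.

**Proof.**

(i) ⇒ (ii). Draw a standard Gaussian vector $a\in R^n$. For each cube $\xi+\rho B$ with rational center and radius, consider

$$\tilde G_t(y)=f(x)+t|x-a|^2,\qquad x=\xi+\rho y,$$

with every $Q_i=\min$. Interleave all runs for all cubes, and output the best point queried so far. We show that one run satisfies the conclusion of Proposition 3.1 for a definable model of $f$.

The convex function $u(w)=\sup_{s\in S}(\langle w,s\rangle-|s|^2/2)$ is at most $|w|^2/2$. By the Alexandrov theorem (Ref. 18), a finite convex function has a second-order expansion almost everywhere. So we may assume that $u$ has one at $a$. Let $\bar x$ be a Euclidean projection of $a$ onto $S$. Then $\bar x=\nabla u(a)$ and, for some $C>0$,

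$$u(a+w)\le u(a)+\langle\bar x,w\rangle+C|w|^2,\qquad\forall w.$$

Taking $w=(s-\bar x)/(2C)$ gives

$$|s-\bar x|^2\le2C\,(|s-a|^2-|\bar x-a|^2),\qquad\forall s\in S. \tag{13}$$

By (i), there are an integer $p\ge1$ and numbers $r_i\downarrow0$ with $\psi(r_i)\ge r_i^p$. By Lemma 2.1(ii), $\Phi$ is Hölder with some exponent $1/\nu$ near $c(\bar x)$. Put

$$M=M(n,\nu),\qquad K=3p(12M+1).$$

Let $\bar c$ be the Taylor polynomial of $c$ at $\bar x$ of degree $\nu K$, and set $\bar f(x)=\Phi(\bar c(x))+\|x-\bar x\|^K$. On a sufficiently small rational cube containing $\bar x$, inequality (1) holds and

$$f\le\bar f\le f+2\|\cdot-\bar x\|^K. \tag{14}$$

On this cube, $G_t(y)=\bar f(x)+t|x-a|^2$ is definable and satisfies (3) with the same $\nu$. Its minimum satisfies $v(t)\le\min f+t|\bar x-a|^2$.

Let $X_t$ be the set of points $x$ of the cube where $G_t\le v(t)+2t^2$. Since all the $Q_i$ are minima, $\xi+\rho\,\Omega_t\subset X_t$. With $C_1=|\bar x-a|^2+2$, relation (14) gives, for $x\in X_t$,

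$$f(x)-\min f<C_1t,\qquad |x-a|^2\le|\bar x-a|^2+2t. \tag{15}$$

Take $t=r_i^p/C_1$ and $x\in X_t$. By (1) and (15), there is $s\in S$ with $\|x-s\|<r_i$. By (13) and (15), $|s-\bar x|^2=O(r_i)$. Hence $\|x-\bar x\|=O(t^{1/(2p)})$. For large $i$, we get

$$X_t\subset\bar x+t^{1/(3p)}B. \tag{16}$$

The set of $t$ satisfying (16) is definable and accumulates at $0$. So (16) holds for all small $t$. By (14),

$$|\tilde G_t-G_t|\le2t^{12M+1}\le t^{12M}\quad\text{on }\Omega_t.$$

Proposition 3.1 gives a run with $w_k\le v(t_k)+t_k\le\min f+C_1t_k$. Since $w_k$ is at least the value of $f$ at a queried point, (ii) follows.

(ii) ⇒ (iii). Take $\epsilon_k=e^{-k}$.

(iii) ⇒ (i). Suppose that $\psi$ is flat. We hide the minimizer in a nested sequence of wells. For $j\ge1$, put

$$r_j=4^{-2^j},\qquad k_j=r_j^{-1/2},\qquad \beta_{j+1}=\psi(2r_j)+2\epsilon_{k_j}.$$

Since $r_{j+1}=r_j^2$, we have $\beta_j=o(r_j^p)$ for every $p$.

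Let $m_1=0$. Given $m_j$, divide $[m_j-r_j/2,m_j+r_j/2]$ into $1/(4r_j)$ intervals of length $4r_{j+1}$. Choose $m_{j+1}$ uniformly at random among their midpoints. Put $W_j=[m_j-r_j,m_j+r_j]$.

Take a $C^\infty$ function $\eta:R\to[0,1]$ that equals $0$ on $[-1/2,1/2]$ and $1$ outside $]-1,1[$. Define

$$f(x)=\sum_{j\ge2}\beta_j\,\eta\big((x-m_j)/r_j\big).$$

All the differentiated series converge uniformly, so $f$ is $C^\infty$. It vanishes at the common point $\bar x$ of the $W_j$, and $f\ge\beta_{j+1}>0$ outside $W_{j+1}$. For $x\in W_j\setminus W_{j+1}$,

$$f(x)\ge\psi(2r_j)\ge\psi(|x-\bar x|).$$

Thus $f$ is $\psi$-conditioned near its unique minimizer.

Fix the seed of the algorithm and $m_1,\dots,m_j$. Outside $W_{j+1}$, the function $f$ coincides with

$$f_j(x)=\sum_{2\le i\le j}\beta_i\,\eta\big((x-m_i)/r_i\big)+\sum_{i>j}\beta_i,$$

which does not depend on the later choices. Apply the algorithm to $f_j$, and consider its first $k_j$ queries and its output $x_{k_j}$. The possible wells $W_{j+1}$ are disjoint, so the chosen one contains one of these points with probability at most $4r_j(k_j+1)$. If it contains none, the algorithm behaves identically on $f$, and

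$$f(x_{k_j})\ge\beta_{j+1}>\epsilon_{k_j}.$$

The probabilities $4r_j(k_j+1)$ are summable. By the Borel–Cantelli lemma, the last inequality holds almost surely for all large $j$. By the Fubini theorem, there is one fixed $f$ for which this is so for almost every seed. This contradicts (iii). □

**Remark 5.1.** Piecewise polynomial interpolation minimizes a smooth function on a compact interval with error $O(k^{-p})$, for any fixed $p$, without conditioning. Theorem 5.1 shows that a flat $\psi$ guarantees no prescribed rate beyond these. Hiding a bump is the classical way to obtain lower bounds in global optimization (Ref. 19). Sikorski and Trojan (Ref. 20) proved a related asymptotic lower bound for finding zeros of $C^\infty$ functions.

**Remark 5.2.** Let $f$ be composite, and suppose that its critical points are exactly its minimizers. Assume that $(\partial f)^{-1}$ is upper $\varphi$-Lipschitz under the hypotheses of Ref. 2, Theorem 4.1. That theorem gives $\psi$-conditioning near $S$ with $\psi(t)=(1-\gamma)t\varphi(\gamma t)$, for some $\gamma\in\,]0,1[$. If $\varphi$ is not flat, neither is $\psi$, and Theorem 5.1(ii) applies. For such functions, the upper-Lipschitz property therefore yields superlinear convergence of the objective values with every evaluation of $f$ counted.
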